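\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PFA}{{\rm P}_{\rm FA}}
\newcommand{\PD}{{\rm P}_{\rm D}}
\newcommand{\bPD}{\bar{\rm P}_{\rm D}}

\begin{document}

\title{Channel-by-Channel Bounds on the Sample Complexity of Detecting Multiple Primary Users in Gaussian Noise of Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a secondary user with $n$ antennas that must detect primary users in temporally white Gaussian noise of unknown spatial covariance. The primary users send independent symbols from $4^b$-QAM or $4b$-PSK constellations. At bounded signal-to-noise ratio, we determine the number of samples needed for every channel matrix and any number of users, up to constant factors and an additive term of order $n$. It is the smaller of two explicit quantities. The first depends on the total kurtosis of the received signal, and the second on how this kurtosis concentrates on subspaces. A single detector, which knows neither the channel nor the number of users, attains the bound for all channels. The converse holds even for detectors that are told the received covariance and, up to a rotation, the whitened channel. Our detector includes an exponential-time search, and we show that polynomial statistics cannot improve on the first quantity by more than a power of their degree. Finally, when the number of samples is large compared with $n$ and small compared with the second quantity, we prove that Mardia's kurtosis test has the asymptotically optimal worst-case detection probability. This gives closed-form rules for the threshold and the sensing time.
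\end{abstract}

\section{Introduction}

In a cognitive radio network, a secondary user (SU) may occupy a licensed band only after checking that no primary user (PU) is active \cite{haykin}. Time spent on this check is lost for transmission. The basic design question is therefore how many samples a reliable decision takes.

With $n$ antennas at the SU, most blind detectors test whether the received covariance is a multiple of the identity. For $k\ge n$ PU signals, the generalized likelihood ratio leads to the sphericity test \cite{mauchly,wei}. Morales-Jimenez, Louie, McKay and Chen \cite{source} gave accurate approximations for its false alarm and detection probabilities. They also observed that the PU signals become impossible to tell from noise as $k\to\infty$. For a fixed number of Gaussian signals, the asymptotic power envelope of eigenvalue tests was found in \cite{omh}. All of these works take the noise to be spatially white. Mutual coupling, imperfect calibration and external interference violate this assumption. Uncertainty about the noise produces a signal-to-noise ratio (SNR) wall \cite{tandra}, and uncertainty about its correlation does so for eigenvalue detectors as well \cite{bollig}. If the noise covariance is entirely unknown, any received covariance can be explained by noise alone.

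What still distinguishes digitally modulated signals is that they are not Gaussian. The classical tool is Mardia's multivariate kurtosis \cite{mardia}. Fundamental limits have been studied under the name of non-Gaussian component analysis \cite{blanchard}. For one hidden direction of fixed strength, the statistical limit is of order $n$ samples, while the polynomial-time methods that have been analyzed need about $n^2$ \cite{dks,dudeja,szekely}. A similar gap arises in estimating a square mixing matrix \cite{auddy}. With many sources, the kurtosis of a balanced projection decays with their number \cite{bi}. A sensing channel, however, may have any number of columns, with unequal powers and strongly correlated directions. We know of no published result that gives the number of samples needed for such a channel.

In this paper, we find this number for every channel. For the constellations specified in Section~\ref{sec:problem}, and at bounded SNR, it equals
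\[
\min\{n^2/\tau^2,\ n/\Lambda\}
\]
up to constant factors and an additive term of order $n$. Here $\tau$ is the trace of a fourth-order tensor built from the whitened channel, and $\Lambda$ is its largest energy per dimension on a subspace. One blind detector attains this for all channels. The formula shows that a kurtosis test and a search over single beams are together not enough: some channels call for a search over subspaces. We also bound the performance of polynomial statistics. Further, when the number of samples $m$ satisfies $n\ll m\ll n/\Lambda$, we obtain the limiting optimal receiver operating characteristic (ROC). For the fading models of \cite{source} with Gaussian entries, the results take a closed form. In particular, at fixed total SNR and with $m\gg n$, equal-power users disappear into noise of unknown covariance when $k$ reaches the order $n\sqrt m$.

The main difficulty is the converse. We use the second-moment method \cite{ingster}, which requires a bound on the correlation between the likelihood ratios of a channel and of a random rotation of it. This bound must hold for very unlikely rotations too, with no incoherence assumption. We split the rotation into two parts, one with small effect on the fourth-order cumulants and one with small Frobenius norm. A matrix factorization lemma then allows the two parts to be estimated together.

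\section{Problem Statement}\label{sec:problem}

The SU observes $X=[x_1,\ldots,x_m]\in\C^{n\times m}$, where
\begin{equation}
\mathcal H_0:\ x_\ell=n_\ell,\qquad\qquad \mathcal H_1:\ x_\ell=Hs_\ell+n_\ell .
\end{equation}
The noise vectors $n_\ell\sim\CN(0,R)$ are independent, $R$ is positive definite, and $H\in\C^{n\times k}$ is a nonzero matrix that is constant over the $m$ samples.

\emph{Assumption 1:} The symbols are independent across users and time, and independent of the noise. Those of user $j$ are copies of a variable $s$ that has the same law as $\mathrm is$ and satisfies
\[
\E|s|^2=1,\qquad \E e^{2\re(ts)}\le e^{|t|^2}\ \ (t\in\C),\qquad \gamma_j\triangleq2-\E|s|^4\ge\tfrac12 .
\]

This assumption is in force throughout. It covers $4^b$-QAM, whose real and imaginary parts are weighted sums of independent signs. It also covers $4b$-PSK, which is a mixture of rotated QPSK constellations. Different users may use different constellations.

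Let $\Sigma=HH^\dagger+R$, and define the whitened channel and the user gains by
\[
A=\Sigma^{-1/2}H=[a_1,\ldots,a_k],\qquad g_j=\|a_j\|^2=\frac{{\rm SINR}_j}{1+{\rm SINR}_j}.
\]
Here ${\rm SINR}_j$ is the signal-to-interference-plus-noise ratio of user $j$ after the optimal linear receiver. Under $\mathcal H_1$, the vector $\Sigma^{-1/2}x_\ell$ has the law $P_A$ of $As_\ell+(I-AA^\dagger)^{1/2}z$, with $z\sim\CN(0,I)$. We say that the \emph{SNR is at most $\rho$} if $HH^\dagger\preceq\rho R$, or equivalently $\|A\|^2\le\rho/(1+\rho)$.

\subsection{False Alarm and Detection Probability}

A detector is a possibly randomized function of $X$. We write $\PFA(R)$ and $\PD(H,R)$ for the probabilities that it declares $\mathcal H_1$ under the two hypotheses.

An unknown invertible front-end matrix $G$ turns $(H,R)$ into $(GH,GRG^\dagger)$, and changes $A$ only by a unitary factor on the left. The \emph{sample complexity} $m^*(H,R)$ is the least $m$ for which some detector satisfies
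\[
\sup_{R'\succ0}\PFA(R')\le0.1,\qquad \inf_{G}\PD(GH,GRG^\dagger)\ge0.9 .
\]
This detector may be tailored to $(H,R)$ and to the constellations. Only $G$ is hidden from it.

Converse results will be stated for
\begin{equation}\label{eq:avg}
\bPD\triangleq\E_U\,\PD\big(UA,\ I-UAA^\dagger U^\dagger\big),
\end{equation}
where $U$ is a Haar unitary matrix. These pairs correspond to $G=U\Sigma^{-1/2}$, so $\bPD$ is an upper bound on the worst-case detection probability. All of them have received covariance $I$.

\section{Sample Complexity: Non-Asymptotic Analysis}

The results of this section hold for all finite $n$, $m$ and $k$.

\subsection{Matching Bounds}

\begin{definition}
With $\Pi$ ranging over the nonzero orthogonal projectors on $\C^n$, let
\begin{equation}\label{eq:def}
\tau\triangleq\sum_{j=1}^k g_j^2,\qquad
\Lambda\triangleq\max_{\Pi}\frac1{\rank\Pi}\sum_{i,j=1}^k|a_i^\dagger\Pi a_j|^4,\qquad
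\mu\triangleq\min\Big\{\frac{n^2}{\tau^2},\ \frac n\Lambda\Big\}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:main}
(a) For each $\alpha\in(0,1/2)$ there are a constant $K=K(\alpha)$ and a detector, depending only on $(n,m,\alpha)$, such that $\PFA(R)\le\alpha$ for every $R$, and $\PD(H,R)\ge1-\alpha$ for every $k$, $H$ and $R$ with
\[
m\ge K(n+\mu).
\]

(b) For each $\rho<\infty$ there are constants $c,C>0$ with the following property. If the SNR is at most $\rho$, $\tau^2\le cn$ and $m\le c\mu$, then every detector satisfies
\[
\bPD\le\PFA(I)+C\sqrt{m/\mu}.
\]

(c) Consequently, for every channel with SNR at most $\rho$,
\[
c'(n+\mu)\ \le\ n+m^*(H,R)\ \le\ C'(n+\mu),
\]
where $c'>0$ depends only on $\rho$ and $C'$ is absolute.
\end{theorem}
\begin{proof}
See Appendices \ref{app:ach}--\ref{app:conv}.
\end{proof}

The noise covariances in (\ref{eq:avg}) lie between $(1+\rho)^{-1}I$ and $I$. Part (b) therefore applies as soon as the uncertainty in $R$ is as large as the signal, that is, below the SNR wall.

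\subsection{The Detector}\label{sec:det}

If $m<Kn$, the detector declares $\mathcal H_0$. Otherwise it computes the sample covariance $\hat\Sigma$ of the first half of the data, and sets $y_\ell=\hat\Sigma^{-1/2}x_\ell$ on the second half. It declares $\mathcal H_1$ if either of the following stages does.

1) \textbf{Kurtosis stage}: Group the $y_\ell$ into disjoint pairs $(y,y')$. Declare $\mathcal H_1$ if the average of
\begin{equation}\label{eq:stage1}
|y^\dagger y'|^2-\tfrac12\big(\|y\|^2-\|y'\|^2\big)^2
\end{equation}
exceeds $\sqrt K\,n/(80\sqrt m)$.

2) \textbf{Subspace stage}: For a matrix $B$ with columns $b_j\in\C^n$, let $f_B=\sum_j\phi_{b_j}$, where
\begin{equation}\label{eq:phi}
\phi_b(y)=2e^{\|b\|^2}J_0(2|b^\dagger y|)-e^{2\|b\|^2}J_0(2\sqrt2\,|b^\dagger y|)-1
\end{equation}
and $J_0$ is the Bessel function. This is a bounded substitute for the kurtosis of the beam output $b^\dagger y$. Declare $\mathcal H_1$ if the average of $f_B(y_\ell)$ exceeds $c_1Knr/m$ for some $r\le n$ and some $B\in\mathcal B_r$. The absolute constant $c_1$ and the family $\mathcal B_r$, which consists of $e^{O(nr)}$ matrices of rank at most $r$, are given in Appendix~\ref{app:ach}.

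\subsection{Polynomial Statistics}

The kurtosis stage runs in polynomial time, and succeeds alone when $m\ge K(n+n^2/\tau^2)$. The subspace stage takes exponential time. The next result shows that no polynomial of low degree can replace it.

\begin{proposition}\label{pr:low}
There are absolute constants $c,C>0$ such that the following holds for every channel. Let $\E_0$ and $\Var_0$ refer to $\mathcal H_0$ with $R=I$, and $\E_1$ to the mixture in (\ref{eq:avg}). If $f$ is a real polynomial of degree $d$ in the real and imaginary parts of $X$, and $m\le cn^2/(d^6\tau^2)$, then
\[
|\E_1f-\E_0f|\le Cd^3\,\frac{\tau\sqrt m}{n}\,(\Var_0f)^{1/2}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

Such bounds are commonly taken as evidence of computational hardness \cite{kwb}, although they do not prove it.

\section{Asymptotic Analysis}

We now let $n$ grow. We first sharpen Theorem~\ref{th:main} to an exact ROC, and then evaluate $\mu$ for specific channels.

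\subsection{Optimal ROC}

Let $P=X^\dagger(XX^\dagger)^{-1}X$. The complex form of Mardia's statistic \cite{mardia} is
\begin{equation}\label{eq:S}
S=\sqrt{\frac{m}{2n(n+1)}}\,\Big(n(n+1)-(m+1)\sum_{\ell=1}^mP_{\ell\ell}^2\Big).
\end{equation}
It is unchanged by $X\mapsto GX$, so its law under $\mathcal H_0$ does not depend on $R$. Let $\Phi$ be the standard Gaussian distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:roc}
Let $n\to\infty$ along any sequence of channels with bounded SNR such that
\[
\frac mn\to\infty,\qquad \frac{m\Lambda}{n}\to0,\qquad
\Delta_n\triangleq\sqrt{\frac{m}{2n(n+1)}}\sum_{j=1}^k\gamma_jg_j^2\to\Delta<\infty .
\]
Then the test $S>z_\alpha$ has $\PFA\to\alpha$ and $\PD\to\Phi(\Delta-z_\alpha)$. Every sequence of detectors with $\limsup\PFA(I)\le\alpha$ has $\limsup\bPD\le\Phi(\Delta-z_\alpha)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:roc}.
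\end{proof}

The scale $n/\Lambda$ in this theorem is sharp. If $m\Lambda/n\to\infty$ instead, Theorem~\ref{th:main}(a) makes both error probabilities arbitrarily small, whatever the value of $\Delta$.

\subsection{Evaluation of $\mu$}

We write $\asymp$ for equality up to constant factors.

1) \textbf{Independent fading with unequal powers}: As in \cite{source}, take $R=N_0I$ and $H=H_{\rm iid}\diag(\sigma_1,\ldots,\sigma_k)$. Let the entries of $H_{\rm iid}$ be independent $\CN(0,1/n)$, and put $\rho_j=\sigma_j^2/N_0$.

\begin{proposition}\label{pr:ray}
Suppose that $\max_j\rho_j+n^{-1}\sum_j\rho_j$ is bounded and $\ln k=o(n)$. Then, with probability tending to one, the SNR is bounded and
\[
\mu\asymp\min\Big\{\frac{n^2}{(\sum_j\rho_j^2)^2},\ \frac{n}{\max_j\rho_j^4}\Big\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:ray}.
\end{proof}

For equal powers, the two terms cross at $k\asymp\sqrt n$. With fewer users it pays to search for an individual one, and with more users their total kurtosis is the better evidence. For $k\ge n$ users sharing a bounded per-antenna SNR $\bar\rho$, we have $\rho_j=n\bar\rho/k$ and $\mu\asymp k^2/(n^2\bar\rho^4)$. Hence, for $m\gg n$, detection breaks down at $k\asymp\bar\rho^2n\sqrt m$.

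2) \textbf{Clustered users}: Suppose the users fill an $r$-dimensional subspace $V$ evenly, in the sense that $\sum_j(a_ja_j^\dagger)^{\otimes2}$ is a multiple of the projector onto the symmetric square of $V$. The multiple is then $2\tau/(r(r+1))$. For $\rank\Pi=v\le r$, the double sum in (\ref{eq:def}) is the squared Frobenius norm of a compression of this operator. It is at most $v(v+1)/2$ times the squared multiple, with equality when $\Pi$ projects into $V$. Larger ranks cannot increase the sum. Therefore
\[
\Lambda=\frac{2\tau^2}{r^2(r+1)},\qquad \mu\asymp\frac{n\min\{n,r^3\}}{\tau^2}.
\]
Restricting $\Pi$ to rank one would replace $r^3$ by $r^4$. For $1\ll r\ll n^{1/3}$, this would overestimate $\mu$ by an unbounded factor.

\section{Threshold Design}

Suppose the targets are a false alarm probability $\alpha$ and a miss probability $\beta$, both below $1/2$. By Theorem~\ref{th:roc}, the SU can declare the band occupied when
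\[
\sum_{\ell=1}^mP_{\ell\ell}^2<\frac{1}{m+1}\Big(n(n+1)-z_\alpha\sqrt{2n(n+1)/m}\Big).
\]
This threshold involves neither the channel nor the noise. The sensing time that meets the targets is
\begin{equation}\label{eq:design}
m\sim\frac{2n(n+1)\,(z_\alpha+z_\beta)^2}{\big(\sum_j\gamma_jg_j^2\big)^2},
\end{equation}
with $\gamma_j=1$ for PSK and $\gamma_j=0.68$ for 16-QAM. The rule applies for large $n$ and bounded SNR, provided the resulting $m$ satisfies $n\ll m\ll n/\Lambda$. No detector can then meet the same targets, for every front end, with a fixed fraction fewer samples. If (\ref{eq:design}) is much larger than $n/\Lambda$, the subspace stage needs fewer samples at a higher computational cost.

\section{Conclusion}

For QAM and PSK primary users satisfying Assumption~1, at bounded SNR in Gaussian noise of unknown covariance, the sample complexity of every channel is governed by the two numbers $\tau$ and $\Lambda$. One blind detector attains it up to constant factors and an additive term of order $n$. For $n\ll m\ll n/\Lambda$, Mardia's test has the optimal limiting ROC. The results do not cover sensing with far fewer than $n$ samples, improper constellations such as BPSK, or the exact ROC when $m\asymp n/\Lambda$.

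\appendices

\section{Notation and Standard Tools}

The constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise. We write $\|M\|$ for the operator norm, $\|M\|_{S_p}$ for the Schatten (quasi-)norm, and $\|M\|_4=(\sum|M_{ij}|^4)^{1/4}$ for the \emph{entrywise} norm. Put $D=\tau/n$.

For a matrix $B$ with columns $b_j$, let $T(B)=\sum_j(b_jb_j^\dagger)^{\otimes2}$ and
\[
\tau(B)=\Tr T(B)=\sum_j\|b_j\|^4,\quad \cE(B)=\|T(B)\|_F^2=\|B^\dagger B\|_4^4,\quad \iota(B)=\max_{\|u\|=1}\sum_j|u^\dagger b_j|^4 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|B^\dagger B'\|_4^4=\Tr\big(T(B)T(B')\big)\le\sqrt{\cE(B)\cE(B')}.
\end{equation}
It follows that $\cE^{1/8}$ is a norm. The definitions also give
\[
\cE(B)\le\iota(B)\tau(B),\qquad \tau(B)\le\rank(B)\,\cE(B)^{1/2},\qquad \cE(WB)\le\|W\|^8\cE(B).
\]
Writing $W=W\Pi$ with $\rank\Pi=\rank W$, we get
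\begin{equation}\label{eq:WA}
\cE(WA)\le\|W\|^8\,\Lambda\rank W .
\end{equation}
Since $|a_i^\dagger\Pi a_j|^4\le g_ig_j|a_i^\dagger\Pi a_j|^2$, and since $\Pi$ may project onto a single $a_j$,
\begin{equation}\label{eq:Lam}
\max_jg_j^4\le\Lambda\le\Big\|\sum_jg_ja_ja_j^\dagger\Big\|^2\le1 .
\end{equation}

\emph{Gaussian concentration.} The standard complex Gaussian law satisfies a logarithmic Sobolev inequality. So does its conditioning on any convex set of positive measure, with the same constant. By \cite{bg,ams}, real functions $f$ then satisfy $\E e^{f-\E f}\le\E e^{\|\nabla f\|^2/2}$, and
\begin{equation}\label{eq:ams}
\ln\E e^{\theta f^2}\le\frac{\theta\,\E f^2}{1-\theta L^2}\qquad\text{if }\|\nabla f\|\le L\text{ on the set and }0\le\theta L^2<1 .
\end{equation}
Combining the two as in \cite{bcg},
\begin{equation}\label{eq:second}
\ln\E e^{f-\E f}\le\E\|\nabla f\|^2\qquad\text{if }\|\nabla^2f\|\le1\text{ on the set}.
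\end{equation}

\emph{Haar concentration} \cite{meckes}. An $n\times n$ Haar unitary $U$ lies within Frobenius distance $\sqrt t$ of any given set of measure at least $1/2$, except with probability $2e^{-cnt}$. Also, $\Var f(U)\le(C/n)\E\|\nabla f\|_F^2$. The entries of $\sqrt nU$ are uniformly sub-Gaussian, so Minkowski's inequality gives
\begin{equation}\label{eq:mom}
\big(\E\|A^\dagger UA\|_4^p\big)^{1/p}\le C\sqrt{pD},\qquad p\ge4 .
\end{equation}

\begin{lemma}\label{le:grad}
Let $v$ be a standard complex Gaussian vector and $z_j=L_jv\in\C^d$, where $d\le2$, $L_jL_j^\dagger=\|b_j\|^2I$ and $\|L_iL_j^\dagger\|=|b_i^\dagger b_j|$. Let each $f_j$ be smooth, real, and orthogonal under the law of $z_j$ to all polynomials of degree at most three. If $\E\|\nabla f_j(z_j)\|^2\le C\|b_j\|^6$, then $\E\|\nabla_v\sum_jf_j(z_j)\|^2\le C'\cE(B)$.
\end{lemma}
\begin{proof}
The components of $\nabla f_j$ contain only Hermite degrees three and higher. The largest canonical correlation of $z_i$ and $z_j$ is $\varrho=|b_i^\dagger b_j|/(\|b_i\|\|b_j\|)$, and Hermite components of degree $q$ have correlation at most $\varrho^q$ \cite{janson}. The $(i,j)$ term of the squared norm is therefore at most $C|b_i^\dagger b_j|\varrho^3\|b_i\|^3\|b_j\|^3=C|b_i^\dagger b_j|^4$.
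\end{proof}

\section{Proof of Theorem \ref{th:main}(a)}\label{app:ach}

\emph{Whitening.} Under $\mathcal H_0$, set $A=0$ and $\Sigma=R$. Under either hypothesis, $y_\ell$ is $J=\hat\Sigma^{-1/2}\Sigma^{1/2}$ times an independent vector with law $P_A$. This law is isotropic and sub-Gaussian with an absolute constant. By \cite[Sec.~4.7]{vershynin}, with probability at least $1-\alpha/2$ the matrix $\Gamma=JJ^\dagger-I$ satisfies
\[
\|\Gamma\|^2\le C_\alpha n/m\le1/16,
\]
provided $K$ is large. We condition on such a $J$, and show that all remaining error probabilities tend to zero as $K\to\infty$, uniformly in the other parameters.

\emph{Kurtosis stage.} We have $\E|y^\dagger y'|^2=\Tr(JJ^\dagger)^2$ and $\Var\|y\|^2=\Tr(JJ^\dagger)^2-\sum_j\gamma_j\|Ja_j\|^4$. Thus (\ref{eq:stage1}) has mean zero under $\mathcal H_0$, and mean at least $\tau/4$ under $\mathcal H_1$. Its second moment is at most $Cn^2$, by the moment inequality for quadratic forms in independent variables \cite[Lemma~B.26]{bai}. Chebyshev's inequality bounds the false alarm probability by $C/K$.

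If $\tau^2\ge n\Lambda/100$, then $n^2/\tau^2\le100\mu\le100m/K$. The mean is then at least twice the threshold, and the miss probability is at most $C/K$. For detection, it remains to treat the case
\begin{equation}\label{eq:case}
\tau^2<n\Lambda/100,\qquad m\ge Kn/\Lambda .
\end{equation}

\emph{The families $\mathcal B_r$.} Let $\eta$ and $\epsilon$ be small absolute constants, chosen below in that order, and let $\cE_r=Knr/m$. Take an $\epsilon$-net of the unit ball of $\C^{r\times4n}$ for the norm
\[
\|B_0\|_\#=\max\{\|B_0\|/\eta,\ (\cE(B_0)/\cE_r)^{1/8}\},
\]
and an $\epsilon$-net of the unit ball of $\C^{r\times n}$ for the operator norm. Let $\mathcal B_r$ consist of the products $W_0^\dagger B_0$, with $B_0$ in the first net and $W_0$ in the second. By the volume bound, we can take $|\mathcal B_r|\le e^{Cnr}$. Each $B\in\mathcal B_r$ has $\rank B\le r$, $\|B\|\le\eta$ and $\cE(B)\le\cE_r$.

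\emph{False alarms of the subspace stage.} Put $g=\|b\|^2$ and $x=b^\dagger y$. With $L_p$ the Laguerre polynomials,
\[
e^{ug}J_0(2\sqrt u|x|)=\sum_{p\ge0}\frac{(ug)^p}{p!}L_p(|x|^2/g),\qquad\text{so}\qquad
\phi_b=\sum_{p\ge2}\frac{(2-2^p)g^p}{p!}L_p(|x|^2/g).
\]
Under $\CN(0,I)$, the function $L_p(|x|^2/g)$ has unit norm and Hermite degree $2p$. Hence Lemma~\ref{le:grad} applies. The second derivatives of $\phi_b$ in $x$ are bounded, so $\|\nabla^2f_B\|\le C\|B\|^2$. By (\ref{eq:second}), $\ln\E e^{2\theta f_B}\le C\theta^2\cE_r$ under $\CN(0,I)$, for $0\le\theta\le c$.

The function $f_B$ depends only on an $r$-dimensional projection of $y$. On that subspace, the density of $\CN(0,I+\Gamma)$ relative to $\CN(0,I)$ has second moment at most $(1-\|\Gamma\|^2)^{-r}$. The Cauchy--Schwarz inequality therefore gives, under $\mathcal H_0$,
\[
\ln\E e^{\theta f_B(y)}\le C\theta^2\cE_r+C_\alpha\cE_r/K .
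\]
Choose $\theta$ small in terms of $c_1$, and then $K$ large. By Chernoff's bound, a given $B\in\mathcal B_r$ raises an alarm with probability at most $e^{-cm\cE_r}=e^{-cKnr}$. The union bound $\sum_re^{(C-cK)nr}$ tends to zero.

\emph{The mean under $\mathcal H_1$.} The function $J_0(2|x|)$ is the average of $\exp(2\mathrm i\re(e^{\mathrm i\vartheta}x))$ over the phase $\vartheta$. For small $\omega\in\C$, the symbol of user $j$ satisfies
\[
\ln\E e^{2\mathrm i\re(\omega s)}=-|\omega|^2-\tfrac14\gamma_j|\omega|^4+\tfrac1{12}\re(\omega^4\E s^4)+O(|\omega|^6).
\]
For $\|b\|\le\eta$, let $\chi=b^\dagger\Gamma b$, $\sigma=\sum_j|b^\dagger Ja_j|^4$ and $\sigma'=\sum_j\gamma_j|b^\dagger Ja_j|^4$. Note that $\sigma=O(\eta^4)$ and $|\chi|\le\eta^2$. Multiplying over the users and averaging over the phase gives, for $u\in\{1,2\}$,
\[
\E\,e^{u\|b\|^2}J_0(2\sqrt u|b^\dagger y|)=e^{-u\chi}\big(1-u^2\sigma'/4+O(\eta^2\sigma)\big).
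\]
Hence $\E\phi_b=\sigma'/2-(1-e^{-\chi})^2+O(\eta^2\sigma)\ge\sigma/8-2\chi^2$ for small $\eta$. Since $\tau(B)\le r$, summing over the columns yields
\begin{equation}\label{eq:mean}
\E f_B(y)\ge\tfrac18\|B^\dagger JA\|_4^4-2C_\alpha\cE_r/K,\qquad B\in\mathcal B_r .
\end{equation}

\emph{A good member of $\mathcal B_r$.} Let $\Pi=V^\dagger V$ attain $\Lambda$, where $V$ has $r$ orthonormal rows. Put $A_V=VA$, so that $\cE(A_V)=\Lambda r\ge\cE_r$ by (\ref{eq:case}).

We first reduce the number of columns by random sampling, as in Maurey's empirical method. Keep column $j$ of $A_V$ independently with probability $p_j=\min\{1,\|Va_j\|^4/D\}$, and multiply it by $p_j^{-1/4}$. Call the result $\hat B$. Its expected number of columns is at most $n$. Moreover, $\E T(\hat B)=T(A_V)$ and
\[
\E\|T(\hat B)-T(A_V)\|_F^2\le D\tau\le\Lambda r/100 .
\]
Also $\E\hat B\hat B^\dagger\preceq I$, and each nondeterministic summand of $\hat B\hat B^\dagger$ has norm at most $\sqrt D\le n^{-1/4}$. The matrix Chernoff bound \cite[Thm.~5.1.1]{tropp} gives $\E\|\hat B\|^2\le C(1+n^{-1/4}\ln n)\le C'$. By Markov's inequality, some realization has at most $4n$ columns, $\|\hat B\|\le C$, and $\|T(\hat B)-T(A_V)\|_F^2\le\Lambda r/4$. Pad it with zero columns. Then
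\[
\cE(\hat B)\le\tfrac94\Lambda r,\qquad \|\hat B^\dagger A_V\|_4^4\ge\tfrac12\Lambda r .
\]

Set $B_*=c(\cE_r/\Lambda r)^{1/8}\hat B$ and $W_*=VJ^{-1}/2$. For small $c$, these lie in the two unit balls above, and
\[
\|B_*^\dagger W_*JA\|_4\ge c'(\cE_r\Lambda r)^{1/8}.
\]
By (\ref{eq:cs}) and (\ref{eq:WA}), replacing $B_*$ and $W_*$ by nearest net points changes the left side by at most $C\epsilon(\cE_r\Lambda r)^{1/8}$. For small $\epsilon$, we thus obtain $B\in\mathcal B_r$ with $\|B^\dagger JA\|_4^4\ge32c_1\cE_r$, which defines the absolute constant $c_1$. By (\ref{eq:mean}), $\E f_B\ge2c_1\cE_r$ for large $K$.

Finally, $-\phi_b$ is a second difference in $u$ of $e^{ug}J_0(2\sqrt u|x|)$, so $|\phi_b|\le C(|x|^2+g)^2$. Minkowski's inequality gives $\E f_B^2\le C\tau(B)^2\le Cr^2\cE_r$. By Chebyshev's inequality, this $B$ fails to raise an alarm with probability at most $Cr^2/(m\cE_r)\le C/K$. \hfill$\blacksquare$

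\section{Lemmas for the Converse}

For $z=(\zeta,\tilde\zeta)\in\C^2$, and with $s$ the symbol of user $j$, let
\[
\psi_j(z)=\E\exp(\zeta s+\tilde\zeta\bar s-\zeta\tilde\zeta).
\]
By Assumption 1, $\psi_j$ is even and entire, and
\[
|\psi_j(z)|\le\exp\big(|\zeta-\bar{\tilde\zeta}|^2/4\big)\le e^{\|z\|^2/2}.
\]
By Cauchy's estimates, $\ln\psi_j$ is analytic on a ball of absolute radius, and its Taylor coefficients of degree $d$ are bounded by $C^d$. With $\nu_j=\E s^4$,
\begin{equation}\label{eq:lnpsi}
\ln\psi_j(z)=-\tfrac14\gamma_j\zeta^2\tilde\zeta^2+\tfrac1{24}(\nu_j\zeta^4+\bar\nu_j\tilde\zeta^4)+O(\|z\|^6).
\end{equation}

Let $B$ have $k$ columns and any number of rows. For $v=(w,\tilde w)$, define
\[
z_j(v)=(b_j^Tw,\ b_j^\dagger\tilde w),\qquad F_B(v)=\prod_{j=1}^k\psi_j(z_j(v)),
\]
and let $F_{B,q}$ be the homogeneous part of $F_B$ of degree $q$. From now on $v$ is a standard complex Gaussian vector. By Wick's formula,
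\[
Z_q(M)\triangleq\E\big[\overline{F_{B,q}(v)}\,F_{B',q}(v)\big]
\]
depends only on $M=B^\dagger B'$, and is homogeneous of degree $q$ under positive scaling of $M$. We may therefore bound it using any factorization of $M$. Note that $Z_0=1$, and that $Z_q=0$ if $q=2$ or $q$ is odd.

\begin{lemma}\label{le:series}
For all $M$ and $q\ge4$, we have $|Z_q(M)|\le(Cq\|M\|_4)^q$.
\end{lemma}
\begin{proof}
Expand $F_B=\exp\sum_j\ln\psi_j$ and $F_{B'}$ as power series, and apply Wick's formula. There are at most $q!$ pairings, and the choices of degrees and monomials have total weight at most $C^q$. Each choice defines a bipartite multigraph with $q$ edges and all degrees at least four. Its contribution is bounded by the sum of $\prod_{\rm edges}|M_{ij}|$ over all labelings of the vertices by users. Giving every edge the weight $1/4$ covers every vertex. The generalized H\"older inequality for counting measure \cite{finner,friedgut} therefore bounds this sum by $\|M\|_4^q$.
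\end{proof}

The next lemma allows part of $B$ to have a large operator norm, at the price of a limit on the degree.

\begin{lemma}\label{le:fock}
For $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $B=\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$ and $Q\ge1$ satisfy
\[
\|B_2\|^2\le1-\delta,\qquad \iota(B_1)\,(\tau(B)+Q)\le c_\delta .
\]
Then $\sum_{q\le Q}\E|F_{B,q}|^2\le2\exp(C_\delta\cE(B))$. If $B_1=0$, this holds for the sum over all $q$.
\end{lemma}
\begin{proof}
\emph{Restriction to a convex set.} Since $\E\|z_j\|^4=6\|b_j\|^4$, the convex set $\{v:\sum_j\|z_j\|^4\le12\tau(B)\}$ has probability at least $1/2$. Let $\Omega$ be its neighborhood of radius $2\sqrt Q$. Then $\Omega$ is convex and invariant under $v\mapsto e^{\mathrm i\vartheta}v$. By Gaussian isoperimetry, $\Pr(\Omega^c)\le e^{-4Q}$.

For $q\le Q$, hypercontractivity \cite{janson} gives
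\[
\E|F_{B,q}|^2\mathbf 1_{\Omega^c}\le3^qe^{-2Q}\,\E|F_{B,q}|^2\le\tfrac12\E|F_{B,q}|^2 .
\]
By phase invariance, the $F_{B,q}$ are orthogonal on $\Omega$. The sum in the lemma is thus at most $2\E_\Omega|F_B|^2$, where $\E_\Omega$ is the conditional expectation given $\Omega$.

For any $u$, split $z_j(u)=z_j^{(1)}(u)+z_j^{(2)}(u)$ according to the blocks of $B$. With $u_1,u_2$ the corresponding parts of $u$,
\[
\sum_j\|z_j^{(1)}(u)\|^4\le\iota(B_1)\|u_1\|^4,\qquad \sum_j\|z_j^{(2)}(u)\|^2\le(1-\delta)\|u_2\|^2 .
\]
This has two consequences. First, as $\iota(B_1)Q\le1$,
\begin{equation}\label{eq:onOmega}
\sum_j\min\{\|z_j(v)\|,1\}^4\le C\big(\tau(B)+\iota(B_1)Q^2+Q\big)\le C'(\tau(B)+Q),\qquad v\in\Omega .
\end{equation}
Second, for weights $t_j\ge0$ and $\|u\|=1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:weights}
\sum_jt_j\|z_j(u)\|^2\le\Big(\iota(B_1)\sum_jt_j^2\Big)^{1/2}+(1-\delta)\max_jt_j .
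\end{equation}

\emph{Splitting the exponent.} Choose $p>1$ and $\epsilon>0$ with $p(1-\epsilon)^{-2}(1-\delta/2)<1$, and let $p'=p/(p-1)$. Let $r_0$ be a small radius. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
f_j(z)=\chi(\|z\|/r_0)\ln|\psi_j(z)|,\qquad f=\sum_jf_j(z_j),\qquad Y^2=\sum_j\big(\|z_j\|-\epsilon r_0/2\big)_+^2 .
\]
The bound on $|\psi_j|$ gives
\[
\ln|F_B|^2\le2f+\sum_j\|z_j\|^2\mathbf 1\{\|z_j\|>r_0/2\}\le2f+(1-\epsilon)^{-2}Y^2 .
\]
By H\"older's inequality, it suffices to bound $\E_\Omega e^{2p'f}$ and $\E_\Omega e^{p(1-\epsilon)^{-2}Y^2}$.

\emph{The term $f$.} We have $\|\nabla f_j(z)\|\le C\|z\|^3$ and $\|\nabla^2f_j(z)\|\le C\min\{\|z\|,r_0\}^2$. By (\ref{eq:lnpsi}), the function $\vartheta\mapsto f_j(e^{\mathrm i\vartheta}z)$ contains only frequencies of modulus at least four. Hence $\E_\Omega f=0$, and $f_j$ is orthogonal to the polynomials of degree at most three. Lemma~\ref{le:grad} gives $\E_\Omega\|\nabla f\|^2\le C\cE(B)$. By (\ref{eq:onOmega}) and (\ref{eq:weights}), $\|\nabla^2f\|\le C(\sqrt{c_\delta}+r_0^2)$ on $\Omega$. Fix $r_0$, and take $c_\delta$ small, so that this is at most $1/(2p')$. Then (\ref{eq:second}) yields $\ln\E_\Omega e^{2p'f}\le C_\delta\cE(B)$.

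\emph{The term $Y$.} By (\ref{eq:onOmega}), at most $C(\epsilon r_0)^{-4}(\tau(B)+Q)$ summands of $Y^2$ are nonzero on $\Omega$. Apply (\ref{eq:weights}) with $t_j$ the indicator of these summands. After decreasing $c_\delta$, this gives $\|\nabla Y\|^2\le1-\delta/2$ on $\Omega$. Furthermore,
\[
\E_\Omega Y^2\le2(\epsilon r_0/2)^{-6}\sum_j\E\|z_j\|^8\le C_\delta\sum_j\|b_j\|^8\le C_\delta\cE(B).
\]
Now (\ref{eq:ams}) completes the proof.
\end{proof}

We next construct factors to serve as $B_1$. The duality step is the usual one for factorization through a Hilbert space \cite{pisier}.

\begin{lemma}\label{le:fact}
Every $M\in\C^{k\times k}$ of rank at most $n$ can be written as $M=B^\dagger B'$ with
\[
\iota(B),\ \iota(B')\le C\|M\|_4^2,\qquad \tau(B),\ \tau(B')\le Cn\|M\|_4^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\|M\|_4=1$. Say that a matrix has \emph{type 1} if its columns $x_i\in\C^k$ satisfy $\sum_i\|x_i\|_{4/3}^2\le1$. Say that it has \emph{type 2} if it equals $n^{-1/4}\diag(x)$ with $x\ge0$ and $\|x\|_4\le1$. Let $\mathcal X$ be the compact convex set of all sums $X_1X_1^\dagger+X_2X_2^\dagger$, with $X_1$ of type 1 and $X_2$ of type 2. By H\"older duality,
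\[
\max_{\Theta\in\mathcal X}\Tr(B^\dagger B\,\Theta)=\iota(B)^{1/2}+(\tau(B)/n)^{1/2}.
\]
As $M=B^\dagger B'$ ranges over all factorizations, the pairs $(B^\dagger B,B'^\dagger B')$ form a convex set. Indeed, they are the diagonal blocks of the positive semidefinite matrices with off-diagonal block $M$. For fixed $\Theta,\Theta'\in\mathcal X$, the singular value decomposition of $\Theta^{1/2}M\Theta'^{1/2}$ shows that
\[
\inf\big\{\Tr(B^\dagger B\,\Theta)+\Tr(B'^\dagger B'\,\Theta')\big\}\le2\|\Theta^{1/2}M\Theta'^{1/2}\|_{S_1}.
\]
(If $\Theta$ or $\Theta'$ is singular, first add a small multiple of $I$.) The norm on the right is that of the block matrix $[X_1\ X_2]^\dagger M[X_1'\ X_2']$. By the minimax theorem, it suffices to prove that
\begin{equation}\label{eq:S1}
\|X^\dagger MX'\|_{S_1}\le1\qquad\text{for $X$ and $X'$ of either type.}
\end{equation}

We use complex interpolation on the strip $0\le\re z\le1$. Write $a^{[z]}=(a/|a|)|a|^z$, applied entrywise, with $0^{[z]}=0$. Make the following replacements in the three matrices $\bar X$, $M$ and $X'$:
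\begin{itemize}
\item replace $M$ by $M^{[2-2z]}$;
\item in a matrix of type 1, replace each column $tx$, where $t\ge0$ and $\|x\|_{4/3}=1$, by $tx^{[2(1+z)/3]}$;
\item replace a matrix $n^{-1/4}\diag(x)$ of type 2 by $\diag(x^{[2z]})$.
\end{itemize}
The product $\bar X^TMX'$ becomes a bounded analytic matrix function $W(z)$. If $l\in\{0,1,2\}$ of the two outer factors have type 1, then $W(1/2)=n^{(2-l)/4}X^\dagger MX'$.

On $\re z=1$, the entries of the middle factor are bounded by one. The squared $\ell_1$ norms of the columns of each outer factor sum to at most one. Hence $\|W\|_{S_2}\le1$. On $\re z=0$, the middle factor and the factors of type 1 have $S_2$ norm at most one, and those of type 2 are contractions. H\"older's inequality gives $\|W\|_{S_p}\le1$ with $p=2/(1+l)$.

Since $p$ may be less than one, we spell out the interpolation. Let $\sigma_i(z)$ be the decreasing singular values of $W(z)$. Each boundary line has harmonic measure $1/2$ as seen from $z=1/2$. Let $s_i$ and $s_i'$ be the geometric means of $\sigma_i$ on $\re z=0$ and $\re z=1$, with respect to normalized harmonic measure. Jensen's inequality gives $\|s\|_p\le1$ and $\|s'\|_2\le1$. The function $\sum_{i\le r}\ln\sigma_i(z)=\ln\|\wedge^rW(z)\|$ is subharmonic and bounded above. Therefore $\prod_{i\le r}\sigma_i(1/2)\le\prod_{i\le r}\sqrt{s_is_i'}$ for every $r$. Weak log-majorization implies weak majorization, so
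\[
\sum_{i\le n}\sigma_i(1/2)\le\sum_{i\le n}\s	qrt{s_is_i'}\le n^{(2-l)/4}\|s\|_p^{1/2}\|s'\|_2^{1/2}\le n^{(2-l)/4}.
\]
As $\rank W(1/2)\le n$, this proves (\ref{eq:S1}).
\end{proof}

\begin{lemma}\label{le:split}
(i) If $\|E\|\le1$, then $\|A^\dagger EA\|_4^4\le16\Lambda\|E\|_F^2$.

(ii) For each $t>0$, except with probability $2e^{-cnt}$, a Haar unitary can be written as $U=U_0+E$ with
\begin{equation}\label{eq:split}
\|A^\dagger U_0A\|_4\le C\sqrt D,\qquad \|E\|\le1,\qquad \|E\|_F^2\le Ct .
\end{equation}
\end{lemma}
\begin{proof}
(i) The singular value decomposition gives $E=\sum_r(\sigma_r-\sigma_{r+1})W_r$, where $W_r$ is a partial isometry of rank $r$. By (\ref{eq:cs}) and (\ref{eq:WA}), $\|A^\dagger W_rA\|_4\le(\Lambda r)^{1/4}$. Since $\sigma_r\le\min\{1,\|E\|_F/\sqrt r\}$, summation by parts yields
\[
\|A^\dagger EA\|_4\le\Lambda^{1/4}\int_0^\infty\min\{1,\|E\|_F/\sqrt x\}\,{\rm d}(x^{1/4})=2\Lambda^{1/4}\|E\|_F^{1/2}.
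\]

(ii) Write $\langle W,Y\rangle=\re\Tr(W^\dagger Y)$, and let $\mathcal K=\{A\Xi A^\dagger:\sum_{i,j}|\Xi_{ij}|^{4/3}\le1\}$. Then $\|A^\dagger WA\|_4=\max_{Y\in\mathcal K}\langle W,Y\rangle$. Put $\theta=\sqrt D/t$, and let $Y^\circ$ be $Y$ with its singular values clipped at $\theta$. The map $Y\mapsto Y^\circ$ is the Euclidean projection onto a convex set, so it is $1$-Lipschitz.

Define $w(W)=\max_{Y\in\mathcal K}\langle W,Y^\circ\rangle\ge0$. For a standard complex Gaussian matrix $G$, the Sudakov--Fernique inequality \cite{vershynin} gives
\[
\E w(G)\le\E\|A^\dagger GA\|_4\le(2\tau^2)^{1/4}.
\]
We pass to Haar measure as in \cite{marcus}. In the polar decomposition $G=U|G|$, the factors are independent and $\E|G|=a_nI$ with $a_n\ge c\sqrt n$. Jensen's inequality gives $\E w(U)\le C\sqrt D$. By Markov's inequality and Haar concentration, except with probability $2e^{-cnt}$ there is $U'$ with $\|U-U'\|_F^2\le t$ and $w(U')\le C\sqrt D$.

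For such $U$, the minimax theorem gives
\[
\min_{\|E\|\le1}\Big\{\|A^\dagger(U-E)A\|_4+\frac\theta2\|E\|_F^2\Big\}
=\max_{Y\in\mathcal K}\ \min_{\|E\|\le1}\Big\{\langle U-E,Y\rangle+\frac\theta2\|E\|_F^2\Big\}.
\]
Given $Y$, take $E=Y^\circ/\theta$. Then $\langle E,Y-Y^\circ\rangle=\|Y-Y^\circ\|_{S_1}\ge\langle U,Y-Y^\circ\rangle$. The inner minimum is therefore at most
\[
\langle U,Y^\circ\rangle-\frac{\|Y^\circ\|_F^2}{2\theta}
\le w(U')+\sqrt t\,\|Y^\circ\|_F-\frac{\|Y^\circ\|_F^2}{2\theta}\le w(U')+\frac{\theta t}2\le C\sqrt D .
\]
The minimizer $E$ on the left, with $U_0=U-E$, satisfies (\ref{eq:split}).
\end{proof}

\section{Proof of Theorem \ref{th:main}(b) and (c)}\label{app:conv}

In this appendix, constants may depend on $\rho$.

\emph{Second moment.} The Bargmann transform \cite{bargmann,janson} sends $f$ to
\[
(w,\tilde w)\mapsto\E\big[f(y)\exp(w^Ty+\tilde w^T\bar y-w^T\tilde w)\big],\qquad y\sim\CN(0,I).
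\]
It is a unitary map from $L^2(\CN(0,I))$ onto the entire functions that are square integrable for the Gaussian law of $v$. It carries Hermite degree to polynomial degree. By independence of the symbols,
\[
\int\exp(w^Ty+\tilde w^T\bar y-w^T\tilde w)\,{\rm d}P_A(y)=F_A(v).
\]
By Lemma~\ref{le:fock}, $F_A$ is square integrable. Uniqueness of Fourier transforms then identifies its preimage with the density of $P_A$ relative to $\CN(0,I)$. Let $L$ be the likelihood ratio of the mixture in (\ref{eq:avg}) against $\mathcal H_0$ with $R=I$. We obtain
\begin{equation}\label{eq:L2}
\E_0L^2=\E_UZ^m,\qquad Z\triangleq\sum_qZ_q(M)\ge0,\qquad M=A^\dagger UA .
\end{equation}

\emph{Decay in the degree.} Assume $nD^2=\tau^2/n\le c$ for a small $c$, and fix $U$ satisfying (\ref{eq:split}). Choose $\lambda>1$ and $\delta>0$ with $\lambda\rho/(1+\rho)=1-\delta$. We claim that
\begin{equation}\label{eq:decay}
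|Z_q(M)|\le C\lambda^{-q/2}e^{C\Lambda t}\qquad\text{for all }q .
\end{equation}

First apply Lemma~\ref{le:fock}, with $B_1=0$, to $\sqrt\lambda A$ and $\sqrt\lambda UA$. Since $\cE(A)\le\iota(A)\tau\le\tau$, the Cauchy--Schwarz inequality gives $\lambda^q|Z_q(M)|\le2e^{C\tau}$. This proves (\ref{eq:decay}) for $q>Q\triangleq1+C_1\tau$, with $C_1$ large.

For $q\le Q$, we use a different factorization. By Lemma~\ref{le:fact}, $A^\dagger U_0A=B_1^\dagger B_1'$, where both factors have $\iota\le CD$ and $\tau(\cdot)\le CnD$, and hence $\cE\le CnD^2$. Let $E=V_1\Sigma_EV_2^\dagger$ be a singular value decomposition, and set
\[
B_2=\Sigma_E^{1/2}V_1^\dagger A,\qquad B_2'=\Sigma_E^{1/2}V_2^\dagger A .
\]
Both have operator norm at most $\|A\|$ and $\tau(\cdot)\le nD$. Lemma~\ref{le:split}(i), applied to $V_1\Sigma_EV_1^\dagger$ and $V_2\Sigma_EV_2^\dagger$, shows that both have $\cE\le C\Lambda t$.

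Stacking gives $M=B^\dagger B'$, with $B=\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]$ and $B'=\left[\begin{smallmatrix}B_1'\\B_2'\end{smallmatrix}\right]$. As $B^\dagger B=B_1^\dagger B_1+B_2^\dagger B_2$,
\[
\cE(B)\le C(nD^2+\Lambda t),\qquad \iota(B_1)(\tau(B)+Q)\le C(nD^2+D),
\]
and the same holds for $B'$. For small $c$, Lemma~\ref{le:fock} applies to $\sqrt\lambda B$ and $\sqrt\lambda B'$. It gives $\lambda^q|Z_q(M)|\le Ce^{C\Lambda t}$ for $q\le Q$, which proves (\ref{eq:decay}).

\emph{Summing over degrees.} If $\Lambda t>1$, then (\ref{eq:decay}) gives $\ln Z\le C\Lambda t$.

Suppose $\Lambda t\le1$. Put $N=\|M\|_4$, and let $C_2$ be the constant of Lemma~\ref{le:series}. For $6\le q\le1/(2C_2N)$, that lemma gives $|Z_q|\le(C_2qN)^62^{6-q}$. The terms with larger $q$ sum to at most $Ce^{-c/N}\le C'N^6$, by (\ref{eq:decay}). Hence
\begin{equation}\label{eq:expand}
Z=1+Z_4(M)+O(N^6),\qquad |Z_4(M)|\le CN^4 .
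\end{equation}
By (\ref{eq:split}) and Lemma~\ref{le:split}(i), $N^4\le C(D^2+\Lambda t)\le C'$.

In both cases $\ln Z\le C(D^2+\Lambda t)$. Lemma~\ref{le:split}(ii) now gives
\[
\Pr\big(\ln Z>C(D^2+\Lambda t)\big)\le2e^{-cnt}\qquad\text{for all }t>0 .
\]
Integrating this tail, we conclude that
\begin{equation}\label{eq:chi}
\E_UZ^m\le\exp\big(CmD^2+Cm\Lambda/n\big)\qquad\text{if }\tau^2\le cn\text{ and }m\le cn/\Lambda .
\end{equation}
Both $D^2$ and $\Lambda/n$ are at most $1/\mu$. For $m\le c\mu$, every detector therefore satisfies
\[
\bPD-\PFA(I)\le(\E_0L^2-1)^{1/2}\le C\sqrt{m/\mu},
\]
which is (b).

The upper bound in (c) follows from (a), because $\mu$ is the same for all pairs $(GH,GRG^\dagger)$. If $\tau^2\le cn$, part (b) gives $m^*\ge c'\mu$. Otherwise $\mu\le n/c$, and the lower bound is immediate. \hfill$\blacksquare$

\section{Proof of Proposition \ref{pr:low}}\label{app:low}

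Let $L_{\le d}$ be the projection of $L$ onto the polynomials of degree at most $d$. Resolving (\ref{eq:L2}) by degree, and using Lemma~\ref{le:series} and (\ref{eq:mom}),
\[
\E_0L_{\le d}^2=\sum_{q_1+\cdots+q_m\le d}\E_U\prod_{\ell=1}^mZ_{q_\ell}(M)
\le\Big(1+\sum_{q\ge4}\big(Cd^{3/2}\sqrt D\big)^q\Big)^m\le1+C'md^6D^2
\]
when $md^6D^2\le c$. Since $\E_1f-\E_0f=\E_0[(L_{\le d}-1)(f-\E_0f)]$, the Cauchy--Schwarz inequality gives the claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:roc}}\label{app:roc}

\emph{Limit of the second moment.} As $\gamma_j\ge1/2$, we have $mD^2=O(1)$ and $nD^2\to0$. By (\ref{eq:chi}) with $2m$ in place of $m$, the variables $Z^m$ are uniformly integrable. Take $t=1$ in Lemma~\ref{le:split}. Then (\ref{eq:expand}) holds with probability tending to one, and $mN^6\to0$ in probability by (\ref{eq:mom}). From (\ref{eq:lnpsi}),
\[
Z_4(M)=\sum_{i,j}\Big(\tfrac14\gamma_i\gamma_j|M_{ij}|^4+\tfrac1{12}\re(\bar\nu_i\nu_jM_{ij}^4)\Big).
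\]
Since $\E|M_{ij}|^4=2g_i^2g_j^2/(n(n+1))$ and $\E M_{ij}^4=0$, we get $m\E Z_4=\Delta_n^2$.

By H\"older's inequality and Lemma~\ref{le:split}(i), the derivative of $Z_4$ along a direction $E$ with $\|E\|_F=1$ is at most $CN^3\|A^\dagger EA\|_4\le C'N^3\Lambda^{1/4}$. The Poincar\'e inequality for Haar measure gives
\[
\Var(mZ_4)\le Cm^2D^3\Lambda^{1/2}/n=O(\sqrt{m\Lambda}/n)\to0 .
\]
Thus $m(Z-1)\to\Delta^2$ in probability, and $\E_0L^2\to e^{\Delta^2}$.

\emph{The likelihood ratio.} Define
\[
\xi(x)=-\frac{\|x\|^4-2(n+1)\|x\|^2+n(n+1)}{\sqrt{2n(n+1)}},\qquad
\tilde L=\prod_{\ell=1}^m\Big(1+\frac{\Delta_n}{\sqrt m}\xi(x_\ell)\Big).
\]
Under $\CN(0,I)$, the function $\xi$ has mean zero, variance one and bounded fourth moment. Under every $P_{UA}$, its mean is $\Delta_n/\sqrt m$. Therefore $\E_0L\tilde L=\E_0\tilde L^2=(1+\Delta_n^2/m)^m$, and so $\E_0(L-\tilde L)^2\to0$. With $S'=m^{-1/2}\sum_\ell\xi(x_\ell)$, Lyapunov's theorem and a Taylor expansion give, under $\mathcal H_0$,
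\begin{equation}\label{eq:lan}
\ln L=\Delta S'-\Delta^2/2+o_P(1),\qquad S'\overset{d}{\to}\mathcal N(0,1).
\end{equation}
By the Neyman--Pearson lemma and Le Cam's third lemma \cite{vaart}, the largest limiting value of $\bPD$ at level $\alpha$ is $\Phi(\Delta-z_\alpha)$. It is attained by thresholding any statistic equal to $S'+o_P(1)$ under $\mathcal H_0$. As $S$ is invariant, its detection probability at $(H,R)$ equals its $\bPD$. It remains to show that $\E_0(S-S')^2\to0$.

\emph{Mardia's statistic.} Under $\mathcal H_0$ with $R=I$, the matrix $P$ is a uniformly distributed projector of rank $n$. Given $P$, the variable $\|x_\ell\|^2$ is $P_{\ell\ell}$ times a Gamma variable of shape $m$. Substitution gives $S=\E_0[S'\,|\,P]$. Hence $\E_0(S-S')^2=1-\Var_0S$, and we need only a lower bound on $\Var_0S$.

On the symmetric square of $\C^m$, let $\Theta=\sum_\ell(e_\ell e_\ell^\dagger)^{\otimes2}$, and let $\Xi$ be the restriction of $P^{\otimes2}$. Then $\sum_\ell P_{\ell\ell}^2=\Tr(\Theta\Xi)$. The operators with zero partial trace form an irreducible representation of the unitary group. It occurs once, and has dimension at most $m^2(m+1)^2/4$. Its orthogonal complement consists of the compressions of $Y\otimes I$, whose squared Frobenius norm is at least $m\|Y\|_F^2/4$. The projection of any operator onto this complement therefore has squared norm at most $4/m$ times that of its partial trace.

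Here $\|\Theta\|_F^2=m$ and $\|\Xi\|_F^2=n(n+1)/2$, and the partial traces are $I$ and $(n+1)P/2$. Schur orthogonality gives
\[
\Var_0\sum_\ell P_{\ell\ell}^2\ge\frac{4(m-4)}{m^2(m+1)^2}\Big(\frac{n(n+1)}2-\frac{n(n+1)^2}m\Big).
\]
By (\ref{eq:S}), $\Var_0S\ge(1-4/m)(1-2(n+1)/m)\to1$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{pr:ray}}\label{app:ray}

For fixed weights $w_j\ge0$, Chevet's inequality and Gaussian concentration \cite{vershynin} give
\[
\|H_{\rm iid}\diag(w)H_{\rm iid}^\dagger\|\le C\Big(\max_jw_j+\frac1n\sum_jw_j\Big)
\]
with probability tending to one. Taking $w_j=\rho_j$ shows that the SNR is bounded. Since $\ln k=o(n)$, all columns of $H_{\rm iid}$ have squared norm in $[1/2,2]$ with probability tending to one. Hence $g_j\asymp\rho_j$ and $\tau\asymp\sum_j\rho_j^2$. Taking $w_j=\rho_j^2$ and using (\ref{eq:Lam}),
\[
c\max_j\rho_j^4\le\Lambda\le C\big(\max_j\rho_j^4+\tau^2/n^2\big).
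\]
Substituting into $1/\mu=\max\{\tau^2/n^2,\Lambda/n\}$ proves the claim. \hfill$\blacksquare$

\end{document}
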